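\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\newcommand{\SP}{\mbox{\sc Spacing}}
\newcommand{\SPF}{\mbox{\sc Spacing}\ensuremath{_F}}
\newcommand{\SPH}{\mbox{\sc Spacing}\ensuremath{_h}}
\newcommand{\SPO}{\mbox{\sc Spacing1}}
\newcommand{\DC}{\emph{DC}}

\title{Global SPACING Constraint: A Complexity Dichotomy\\
and a Nearly Optimal Exponent under SETH}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The global \SP\ constraint bounds the distances between the first $k$
occurrences of each value from a set $S$ in a sequence of $n$ variables.
Enforcing domain consistency on it is known to be NP-hard. First, we classify
every fixed choice of $k$ and of the distance bounds. The problem is polynomial
if $k\le2$ and the bounds are vacuous. In all other cases it is NP-hard, even
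with domains of size two. We give similar classifications for the forced and
the multi-voice variants. Then, we bound the size of $S$ and let $k$ and the
distances be part of the input. For fixed $|S|$, domain consistency can be
enforced in $O(n^{2|S|+1})$ time. Under the Strong Exponential Time Hypothesis
(SETH), time $O(n^{2|S|-12-\varepsilon})$ is impossible for every fixed
$|S|\ge9$ and $\varepsilon>0$, even if all gaps have the same bounds. Hence,
under SETH, the previously stated bound $O(n^{|S|+2}|S|)$ cannot be achieved
for $|S|\ge15$.
\end{abstract}

\section{Introduction}

A student who reviews a topic too soon gains little, and one who waits too long
has forgotten it. Novikoff, Kleinberg and Strogatz~\cite{nks} model this by two
sequences $A$ and $B$ that bound the successive gaps between reviews from below
and from above. Narodytska, Sko\v{c}ovsk\'y and Walsh~\cite{nsw} turned the
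model into the global \SP\ constraint and applied it to music composition.
Their main complexity result is that enforcing domain consistency (\DC) on it
is NP-hard, also in several restricted forms. In all their reductions the number
$k$ of repetitions grows with the formula. An application, however, usually
fixes a short repetition scheme, or else has only a few values to be spaced.
We study both situations.

For a fixed scheme we obtain a dichotomy. \SP\ is tractable if $k\le 2$ and
there is no distance condition, and NP-hard for every other fixed $k$, $A$ and
$B$. If all spaced values are forced to occur, it is tractable when there is no
distance condition and NP-hard otherwise. For $s$ spaced values and a scheme
given in the input, we show that the best exponent of $n$ lies between $2s-12$
and $2s+1$, assuming SETH and $s\ge9$. This also corrects Theorem~4
of~\cite{nsw}, which states the exponent $s+2$.

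Some special cases have close relatives. Without distance conditions, \SP\ is
a matching problem with lower quotas, and the boundary between $k=2$ and $k=3$
is essentially known~\cite{acgmm,cor}. The forced case $k=2$, $a_1=b_1=1$ is
close to scheduling tasks of length two with few starting times, which is
NP-complete~\cite{sc}. Bodlaender and van der Wegen~\cite{bw} proved
W[1]-hardness in the number of chains for scheduling chains of jobs, each with
its own delays. Das, Opler and Valla~\cite{dov} proved hardness results for
coloring paths with a minimum distance and prescribed color counts. We know of
no earlier classification of \SP, and of no lower bound for it in terms of $s$.

Section~2 collects the background. Sections~3 and~4 classify the constraint and
its forced variant. Section~5 proves the upper and lower bounds for a bounded
number of values, and Section~6 classifies the multi-voice constraint.

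\section{Background}

\subsection{Constraint Satisfaction Problems (CSP)}

Each variable $X_i$ has a finite domain of values. An assignment from the
domains that satisfies a constraint is a \emph{support}. To enforce \DC\ is to
delete all domain values that are used by no support. This decides whether a
support exists. Conversely, \DC\ can be enforced with one such decision per
variable and value. Our lower bounds are all proved for the decision problem.
We write $[q]$ for $\{1,\ldots,q\}$.

We use Pesant's propagator~\cite{pes}. Given a deterministic automaton with $q$
states over $c$ symbols, it enforces \DC\ on the constraint that
$X_1\cdots X_n$ is accepted, examining $O(nqc)$ transitions.

\subsection{Matching Theory}

The \emph{global cardinality constraint} requires the number of occurrences of
each value to lie in a given interval. \DC\ can be enforced on it in polynomial
time~\cite{reg}. In the \emph{general factor problem} each vertex of a graph has
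a set of allowed degrees, and we ask for a spanning subgraph with allowed
degrees. Cornu\'ejols~\cite{cor} proved that this is polynomial if no set omits
two consecutive integers between its minimum and its maximum.

\subsection{Propositional Satisfiability (SAT)}

The Exponential Time Hypothesis (ETH) implies that 3-SAT with $c$ clauses
cannot be solved in $2^{o(c)}$ time~\cite{ipz}. SETH states that for each
$\eta>0$ there is a $q$ such that $q$-SAT with $\nu$ variables cannot be solved
in $O(2^{(1-\eta)\nu})$ time~\cite{ip}.

Call a CNF \emph{sparse} if each clause has at most three literals and each
variable appears exactly three times, not always with the same sign. Tovey's
transformation~\cite{tov} makes a 3-CNF sparse with a linear increase in size.
Repeatedly delete clauses containing a variable that appears only once. Then
give each appearance of a variable its own copy, and join the copies by a cycle
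of implications. So satisfiability of sparse formulas is NP-complete, and under
ETH it has no algorithm subexponential in the size.

An \emph{item} of a sparse formula $\phi$ is an appearance of a literal in a
clause. The three items of a variable can be listed as $d,d',d''$ so that the
sign of $d'$ differs from the other two. We call $\{d,d'\}$ and $\{d',d''\}$
\emph{conflicts}. Each item is in at most two conflicts. A \emph{selection} is
a set of items that has exactly one item from each clause and contains no
conflict. Clearly, $\phi$ is satisfiable iff it has a selection.

\subsection{Average-Free Sets}

A set $\Gamma$ of positive integers is \emph{$\lambda$-average-free} if
$x_1+\cdots+x_\lambda=\lambda x$ with $x,x_1,\ldots,x_\lambda\in\Gamma$ implies
$x_1=\cdots=x_\lambda=x$. We recall Behrend's construction~\cite{beh}.

\begin{lemma}\label{lem:beh}
Fix an integer $r\ge3$. For all $Q,\lambda\ge1$ there is a
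$\lambda$-average-free set $\Gamma$ with $|\Gamma|=Q$ and
$\max\Gamma=O(\lambda^rQ^{r/(r-2)})$. It can be computed within the same time
bound, up to logarithmic factors.
\end{lemma}

\begin{proof}
Let $K=\lceil(rQ)^{1/(r-2)}\rceil$. The $K^r$ vectors in $[K]^r$ have at most
$rK^2$ different norms, so $Q$ of them lie on one sphere. Read these as numbers
in base $\lambda K+1$. Adding $\lambda$ of them causes no carry. By strict
convexity, an average of points of a sphere lies on that sphere only if the
points coincide. \qed
\end{proof}

\section{The Global \SP\ Constraint}

If a value occurs at positions $t_1<t_2<\cdots$, its \emph{$i$th gap} is
$t_{i+1}-t_i$. The following is the definition from~\cite{nsw}, phrased in
terms of gaps. We write $b_i=\infty$ for the absence of a maximum distance,
which is written $b_i=n$ there.

\begin{definition}
Let $X=[X_1,\ldots,X_n]$ be variables and $S$ a set of values. Let
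$A=[a_1,\ldots,a_{k-1}]$ and $B=[b_1,\ldots,b_{k-1}]$, where the $a_i$ are
positive integers and $a_i\le b_i\le\infty$. Then $\SP(S,A,B,X)$ holds iff each
$d\in S$ that occurs in $X$ occurs at least $k$ times and has its $i$th gap in
$[a_i,b_i]$ for all $i<k$.
\end{definition}

Gaps after the $k$th occurrence are unconstrained. Values outside $S$ are
interchangeable, so we merge them into a dummy value $0$. We call $(A,B)$
\emph{free} if $a_i=1$ and $b_i=\infty$ for all $i$. This includes the case
$k=1$.

\begin{theorem}\label{thm:main}
Fix $k$, $A$ and $B$. If $(A,B)$ is free and $k\le2$, then \DC\ can be enforced
on \SP\ in polynomial time. Otherwise, deciding whether a support exists is
NP-complete, even if each domain has at most two values, and under ETH it cannot
be done in $2^{o(n+|S|)}$ time.
\end{theorem}

\begin{proof}
For $k=1$ the constraint always holds. For $k=2$ and free $(A,B)$, join each
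variable to the values in its domain. Allow degree $1$ at a variable, any degree
except $1$ at a value from $S$, and any degree at $0$. Supports are the general
factors of this graph, and the theorem of Cornu\'ejols applies.

Membership in NP is clear. In each remaining case we transform a sparse formula
$\phi$ into an instance with $n+|S|=O(|\phi|)$, which gives both lower bounds.

In the first two cases $S$ is the set of items of $\phi$. Let $G$ be an integer
larger than all $a_l$ and all finite $b_l$. The sequence $X$ consists of
\emph{pieces}, separated by runs of $G$ variables with domain $\{0\}$. For
$1\le f\le l\le k$ and a set $E$, the piece $P(f,l,E)$ has $l-f+1$
\emph{marked} variables with domain $E$, at successive distances
$a_f,\ldots,a_{l-1}$. The variables between them have domain $\{0\}$. A
\emph{single} piece has just one variable.

\medskip\noindent\emph{Case 1: some $b_l$ is finite.}
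Let $b_i,\ldots,b_j$ be the last maximal run of finite entries of $B$. So
$b_l=\infty$ for $l>j$, and $b_{i-1}=\infty$ if $i>1$. The sequence has five
parts, in this order:
\begin{enumerate}
\item if $i>1$, a piece $P(1,i-1,\{d\})$ for each item $d$;
\item for each clause with items $d_1,\ldots,d_c$ and each $l<c$, a piece
  $P(i,j+1,\{d_l,d_{l+1}\})$, called a \emph{switch};
\item for each conflict $\{d,d'\}$, a single piece with domain $\{d,d'\}$;
\item a piece $P(i,j+1,\{d,0\})$ for each item $d$;
\item $k$ single pieces with domain $\{d\}$ for each item $d$.
\end{enumerate}
For example, if $A=B=[1]$ and $G=2$, a clause with three items contributes the
following domains to part~2:
\[
\{d_1,d_2\}\ \ \{d_1,d_2\}\ \ \{0\}\ \ \{0\}\ \ \{d_2,d_3\}\ \ \{d_2,d_3\}.
\]

Take a support. Each item $d$ occurs exactly $i-1$ times in part~1 and at least
$k$ times overall. Its occurrences numbered $i,\ldots,j+1$ lie in one piece,
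because the gaps between them are less than $G$. There are $j-i+2\ge2$ of these
occurrences. So the piece is in part~2 or part~4, and $d$ takes all its marked
variables. Call $d$ \emph{active} if the piece is in part~2. A clause with $c$
items has $c-1$ switches, each of which makes at most one item active. Hence
each clause has an inactive item. An inactive item has its $i$th occurrence in
part~4, so it does not occur in part~3. Hence each conflict has an active
member. One inactive item from each clause therefore forms a selection.

Conversely, take a selection. If $d_l$ is selected in its clause, give the first
$l-1$ switches of the clause to $d_1,\ldots,d_{l-1}$ and the others to
$d_{l+1},\ldots,d_c$, in order. Give each variable of part~3 to an unselected
member of its conflict. In part~4, the selected items take their marked
variables and all other variables take $0$. For each item, the $l$th gap now
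equals $a_l$ if $l<i-1$ or $i\le l\le j$. Its other gaps exceed $G$, and their
indices have no maximum distance. Part~5 supplies $k$ occurrences, so this is a
support.

\medskip\noindent\emph{Case 2: all $b_l$ are infinite and some $a_l\ge2$.}
Let $i$ be the largest index with $a_i\ge2$. Keep parts~1 and~5, and omit
part~4. Each switch is now a single piece with domain $\{d_l,d_{l+1}\}$. Part~3
has one piece for each propositional variable. If its conflicts are $\{d,d'\}$
and $\{d',d''\}$, the piece consists of five adjacent variables with domains
\[
\{d\}\ \ \{d,d'\}\ \ \{d'\}\ \ \{d',d''\}\ \ \{d''\}.
\]

In a support, call an item active if it takes a switch. Again each clause has an
inactive item. An inactive item occurs exactly $i-1$ times before part~3. If it
took a variable with a two-element domain in part~3, its first two occurrences
in that piece would be adjacent. Its $i$th gap would then be $1<a_i$. So each
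conflict has an active member, and we obtain a selection as before.

Given a selection, assign the switches as in Case~1, and give each two-element
domain of part~3 to an unselected member. The gaps inside part~1 are correct,
and gaps between pieces exceed $G$. Only an unselected item can occur twice in a
piece of part~3. It has $i$ earlier occurrences, so the gaps inside that piece
have indices greater than $i$ and are unconstrained. Thus we have a support.

\medskip\noindent\emph{Case 3: $(A,B)$ is free and $k\ge3$.}
Let $S$ consist of the literals and the clauses of $\phi$. Create a variable
with domain $\{p,\neg p\}$ for each propositional variable $p$, and one with
domain $\{l,C\}$ for each literal $l$ of each clause $C$. So far each literal is
in at most three domains. Add variables with domain $\{l,0\}$ until each literal
$l$ is in exactly $k$ domains. Finally, add $k-1$ variables with domain $\{C\}$
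for each clause $C$.

In a support, a literal takes all its $k$ variables or none. So exactly one of
$p$ and $\neg p$ occurs. Make the other one true. Each clause $C$ needs a $k$th
occurrence, so it takes a variable with domain $\{l,C\}$, and then $l$ is true.
Conversely, given a model, let the false literals take all their variables, and
give the remaining ones to clauses or to $0$. This is a support. \qed
\end{proof}

The competition of two values for one stretch of variables, and the spare room
for the loser, are ideas from~\cite{nsw}. Here the competition takes place
within a stretch of constant length. This is what allows $k$ and the distances
to be fixed.

\section{The Forced Global \SP\ Constraint (\SPF)}

Next we remove the option of leaving a value out.

\begin{definition}
$\SPF(S,A,B,X)$ holds iff $\SP(S,A,B,X)$ holds and each value from $S$ occurs in
$X$.
\end{definition}

\begin{theorem}\label{thm:forced}
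Fix $k$, $A$ and $B$. If $(A,B)$ is free, then \DC\ can be enforced on \SPF\ in
polynomial time. Otherwise, deciding whether a support exists is NP-complete,
even if each domain has at most two values, and under ETH it cannot be done in
$2^{o(n+|S|)}$ time.
\end{theorem}

\begin{proof}
For free $(A,B)$ we have a global cardinality constraint with lower bound $k$ on
each value from $S$. Otherwise Case~1 or Case~2 above applies. In both, part~5
forces each value from $S$ to occur, so \SP\ and \SPF\ have the same supports.
\qed
\end{proof}

The algorithm for free pairs is polynomial even when $k$ is part of the input.
So the two theorems settle every restriction that concerns only the
distance sequences.

\begin{corollary}
Let $(A,B)$ be drawn from an arbitrary class of pairs. Enforcing \DC\ on \SPF\
is polynomial if all pairs in the class are free, and NP-hard otherwise.
Enforcing \DC\ on \SP\ is polynomial if all pairs are free and have $k\le2$, and
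NP-hard otherwise.
\end{corollary}

\section{Bounded Size of $S$}

Let $s=|S|$. From now on $k$, $A$ and $B$ are part of the input, unless stated
otherwise. Theorem~4 of~\cite{nsw} states the bound $O(n^{s+2}s)$. Its proof
uses an automaton that stores the time since the last occurrence of each value.
The automaton must also store how often each value has occurred. With this
repair the argument gives the following.

\begin{theorem}\label{thm:upper}
\DC\ can be enforced on \SP\ and on \SPF\ in $O(s^2n^{2s+1})$ time. The time is
$O(s^2n(n+1)^s)$ if $b_i\in\{a_i,\infty\}$ for all $i$, and $2^{O(s)}n$ if $k$,
$A$ and $B$ are fixed.
\end{theorem}

\begin{proof}
If $\sum_ia_i\ge n$, no value from $S$ can occur and the problem is trivial. So
assume $\sum_ia_i<n$, which gives $k\le n$, and assume $n\ge2$. Let
$\beta_i=\min(b_i,n)$ if $b_i$ is finite, and $\beta_i=a_i$ otherwise.

The automaton for a value $d$ has the states \emph{unseen}, \emph{done}, and
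$(i,t)$ for $1\le i<k$ and $0\le t<\beta_i$. State $(i,t)$ means that $d$ has
occurred $i$ times and $t$ symbols have been read since. If $b_i=\infty$, then
$t$ stops growing at $a_i-1$. The automaton rejects on reading $d$ when
$t+1<a_i$, and on reading another symbol when $t+1=b_i$. It enters \emph{done}
at the $k$th occurrence. It accepts in \emph{done} and, for \SP, in
\emph{unseen}.

There are $\sigma=2+\sum_i\beta_i$ states. The product of the $s$ automata has
$\sigma^s$ states and $s+1$ symbols, and a transition is computed in $O(s)$
time. So Pesant's propagator takes $O(s^2n\sigma^s)$ time. In the three cases we
have $\sigma\le n^2$, $\sigma\le n+1$ and $\sigma=O(1)$, respectively. \qed
\end{proof}

By Theorems~\ref{thm:main} and~\ref{thm:forced}, under ETH the bound $2^{O(s)}n$
cannot be improved to $2^{o(s)}n^{O(1)}$ for any of the hard fixed schemes. We
now show that, under SETH, the factor $2$ in the exponent of the general bound
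is necessary as well.

\begin{theorem}\label{thm:lower}
Consider \SP\ or \SPF\ with $A=[2,\ldots,2]$, $B=[b,\ldots,b]$ and domains of at
most four values, where $k$ and $b$ are part of the input.
\begin{enumerate}
\item Under SETH, for every fixed $s\ge9$ and $\varepsilon>0$, the existence of
  a support cannot be decided in $O(n^{2s-12-\varepsilon})$ time.
\item The problem is W[2]-hard with parameter $s$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $m=s-6\ge3$. We reduce from the following \emph{covering problem}. Given a
set $\Gamma$ of size $Q$ and subsets $F_{j,l}\subseteq\Gamma$ for $j\in[M]$ and
$l\in[2m]$, find $\xi_1,\ldots,\xi_{2m}\in\Gamma$ such that for each $j$ there
is an $l$ with $\xi_l\in F_{j,l}$.

The idea is to store two of the unknowns per value. One is stored in the number
of occurrences. Its copies are kept equal by an average-free set, a technique
that Abboud et al.~\cite{abhs} used for Subset Sum and Bringmann et
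al.~\cite{bdw} for Bin Packing. The other is stored in the position of the last
occurrence. The maximum distance lets this number drift in one direction only,
as in many lower bounds for bounded pathwidth~\cite{lms}, and one checksum rules
out the drift. The main task is to run both mechanisms on the same values, with
a single pair of distance bounds.

Let $\lambda=M+1$. By renaming its elements, we may assume that $\Gamma$ is the
$\lambda$-average-free set of Lemma~\ref{lem:beh}, for a constant $r$ chosen at
the end. Put
\begin{gather*}
S=\{u,v,g,z,e,d_0,\ldots,d_m\},\qquad \Lambda=\max(\lambda\max\Gamma,\,s),\\
W=6\Lambda+7,\qquad b=2mW+4,\qquad T=(M+2)(m+1).
\end{gather*}
Subscripts of $d$ are taken modulo $m+1$.

\medskip\noindent\emph{Blocks.}
A \emph{block} has $W$ variables: a \emph{header} of six variables, then
$\Lambda$ \emph{cells} of six variables each, then one final variable. All but
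the header is the \emph{body}. A block is specified by a \emph{left} value
$\ell$, a \emph{right} value $\rho$, both outside $\{u,v,g,0\}$, and sets
$Z\subseteq H\subseteq[\Lambda]$. Cell $x$ has these domains:
\begin{center}
\setlength{\tabcolsep}{5pt}
\begin{tabular}{r|cccccc}
offset & 1 & 2 & 3 & 4 & 5 & 6\\\hline
domain & $\{u,v\}$ & $\{u,\ell\}$ & $\{u,0\}$ & $\{u,v\}\cup E_x$ &
$\{v,0\}$ & $\{v,\rho\}$
\end{tabular}
\end{center}
Here $E_x$ contains $g$ if $x\in H$, contains $z$ if $x\in Z$, and contains
nothing else. As an exception, the first variable of cell~1 has domain $\{u\}$.
The final variable has domain $\{v\}$. A variable at offset~4 that takes $g$ or
$z$ is a \emph{hole}.

\medskip\noindent\emph{The main part.}
The sequence $X$ begins with $2T$ blocks $C_0,R_0,\ldots,C_{T-1},R_{T-1}$. Write
$t=j(m+1)+i$ with $0\le j\le M+1$ and $0\le i\le m$. The blocks are as follows:
\begin{center}
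\setlength{\tabcolsep}{6pt}
\begin{tabular}{ll|ccc}
block & & $\ell$ & $\rho$ & $H$\\\hline
$C_t$ & $j\le M$ & $d_t$ & $e$ & $\Gamma$\\
$C_t$ & $j=M+1$ & $e$ & $d_t$ & $\{\lambda x\mid x\in\Gamma\}$\\
$R_t$ & $t<m$ & $d_t$ & $z$ & $\Gamma$\\
$R_t$ & $m\le t<T-m$ & $d_t$ & $d_{t+1}$ & $\Gamma$\\
$R_t$ & $t\ge T-m$ & $z$ & $d_{t+1}$ & $\Gamma$
\end{tabular}
\end{center}
For $j\in[M]$, \emph{window} $j$ consists of the $2m$ consecutive blocks
$C_t,R_t$ with $t=j(m+1)+i$ and $i\in[m]$. In it, $C_t$ has $Z=F_{j,i}$ and
$R_t$ has $Z=F_{j,\,m+1+(t\bmod m)}$. Thus each of $F_{j,1},\ldots,F_{j,2m}$ is
used once. No block in a window has $z$ as its left or right value. Outside the
windows, $Z=\emptyset$.

Header variables have domain $\{0\}$, except for two \emph{guards} per window,
which have domain $\{z\}$. The guards are the first variable of the window and
the sixth variable of the block following it. Their distance is $2mW+5=b+1$.

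\medskip\noindent\emph{The tail.}
The main part has $N=2TW$ variables. Set $k=N+1$. Let $\tau_i$ be the number of
$t$ with $0\le t<T-m$ and $t\equiv i\pmod{m+1}$. Define the \emph{demands}
\begin{gather*}
\delta(u)=\delta(v)=4T\Lambda,\qquad \delta(g)=2T-M,\qquad
\delta(z)=3M+m(\Lambda+1),\\
\delta(e)=(m+1)\lambda(\Lambda+1),\qquad \delta(d_i)=(1+\tau_i)(\Lambda+1).
\end{gather*}
Each demand is at most $N$. After the main part comes one variable with domain
$\{0\}$, and then a table with $k$ rows and $s$ columns, written row by row.
There is one column for each $d\in S$. Its first $k-\delta(d)$ variables have
domain $\{d\}$ and the others have domain $\{0\}$. This completes $X$.

Each value from $S$ occurs in the tail, so \SP\ and \SPF\ have the same
supports. In a support, each $d\in S$ occurs at least $\delta(d)$ times in the
main part. Since $N<k$, all its gaps within the main part lie in $[2,b]$.

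\medskip\noindent\emph{Each block of a support encodes a number.}
In each cell, call offsets $(1,2)$ and $(3,4)$ the \emph{$u$-pairs}. Call
offsets $(4,5)$, and offset~6 with the variable after it, the \emph{$v$-pairs}.
The $4T\Lambda$ $u$-pairs partition the variables of the main part that can take
$u$. By the minimum distance, $u$ occurs at most once in each. By its demand, it
occurs exactly once in each. The same holds for $v$ and the $v$-pairs.

Order the pairs of a block from left to right. Two consecutive pairs either
belong to the same value and are adjacent, or belong to different values and
share a variable. In both cases, if the earlier pair has its value in its second
variable, so does the later one. A hole in cell $x$ means that the pair $(3,4)$
of that cell uses its first variable and the pair $(4,5)$ its second. So a block
has at most one hole. If the hole is in cell $x$, the domains force the body to
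be
\begin{equation}\label{eq:word}
(u\,\ell\,u\,v\,0\,v)^{x-1}\ (u\,\ell\,u\,{*}\,v\,\rho)\
(v\,u\,0\,u\,v\,\rho)^{\Lambda-x}\ v,
\end{equation}
where $*$ is $g$ or $z$. The left value occurs $x$ times, last at position
$6x-4$ of the body. The right value occurs $\Lambda+1-x$ times, first at
position $6x$.

The guards of a window are more than $b$ apart, so $z$ fills a hole in each
window. By its demand, $g$ fills at least $2T-M$ holes. There are only $2T$
blocks. Hence each block has exactly one hole, and $z$ fills exactly $M$ holes.

\medskip\noindent\emph{The numbers are consistent.}
Let $x_{j,i}$ be the cell of the hole in $C_{j(m+1)+i}$, and let $y_t$ be the
cell of the hole in $R_t$. For $t<T-m$, the value $d_t$ is the left value of
$R_t$ and the right value of $R_{t+m}$, and it is in no domain between these
blocks. By~\eqref{eq:word}, it has a gap of
\begin{equation}\label{eq:gap}
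2mW+6y_{t+m}-(6y_t-4)=b-6\theta_t,\qquad\text{where }\theta_t=y_t-y_{t+m}.
\end{equation}
So $\theta_t\ge0$. Put $\Delta_i=\sum_{j=0}^{M}x_{j,i}-x_{M+1,i}$. Counting
occurrences in the main part by~\eqref{eq:word}, we get
\begin{align}
\#z&=3M+\sum_{t<m}(\Lambda+1-y_t)+\sum_{t\ge T-m}y_t
   \ =\ \delta(z)-\sum_{t<T-m}\theta_t,\label{eq:z}\\
\#d_i&=\delta(d_i)+\Delta_i+\sum_{t<T-m,\ t\equiv i\ (\mathrm{mod}\ m+1)}\theta_t,
   \label{eq:d}\\
\#e&=\delta(e)-\sum_{i=0}^m\Delta_i.\label{eq:e}
\end{align}
By~\eqref{eq:z} and the demand of $z$, all $\theta_t$ are zero. So $y_t$ depends
only on $t\bmod m$, and we denote it by $\xi_{m+1+(t\bmod m)}$. Now
\eqref{eq:d} gives $\Delta_i\ge0$ for all $i$, and then \eqref{eq:e} gives
$\Delta_i=0$. Write $x_{M+1,i}=\lambda\xi_i$ with $\xi_i\in\Gamma$. Then
$x_{0,i}+\cdots+x_{M,i}=\lambda\xi_i$, and average-freeness gives
$x_{j,i}=\xi_i$ for all $j\le M$. Finally, the hole filled by $z$ in window $j$
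shows that $\xi_l\in F_{j,l}$ for some $l\in[2m]$. So a support yields a
solution of the covering problem.

\medskip\noindent\emph{A solution yields a support.}
Given a solution, choose any $\xi_0\in\Gamma$. Set $x_{j,i}=\xi_i$ for $j\le M$,
$x_{M+1,i}=\lambda\xi_i$ and $y_t=\xi_{m+1+(t\bmod m)}$. Fill each body
by~\eqref{eq:word} with the hole in the specified cell. In each window some hole
lies in the set $Z$ of its block. Give one such hole per window to $z$, and all
other holes to $g$. By \eqref{eq:word} and \eqref{eq:z}--\eqref{eq:e}, each value
meets its demand exactly, so it occurs $k$ times in $X$. No value from $S$
occurs at two adjacent positions. It remains to check that no gap exceeds $b$.
Note that $b>6W$.
\begin{itemize}
\item Each of $u,v,g,e$ occurs in at least one of any two consecutive blocks, so
  its gaps in the main part are less than $3W$.
\item A gap of $d_i$ in the main part is either of the form \eqref{eq:gap}, and
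  equals $b$, or lies within two consecutive blocks.
\item The hole taken by $z$ in a window splits the distance $b+1$ between the
  guards into two gaps of at most $b$. Each other gap of $z$ in the main part
  lies within six consecutive blocks. The longest stretch is from $R_{m-1}$ to
  $C_{m+2}$.
\item Each value occurs among the last $(2m-1)W+2$ variables of the main part.
  Indeed, $d_i$ with $i\ge1$ is the right value of $C_{T-m-1+i}$, and so takes
  the last but one variable of that block. The other values occur in $C_{T-1}$
  or $R_{T-1}$. So the gap into the tail is at most $(2m-1)W+2+s\le b$. Gaps
  within the tail equal $s$.
\end{itemize}

\medskip\noindent\emph{The lower bounds.}
For fixed $r$, the instance has
\[
n=N+1+ks=O(s^2M\Lambda)=O\bigl(s^3M^{r+2}Q^{r/(r-2)}\bigr)
\]
variables, and it can be built within this time bound, up to logarithmic
factors.

For the first claim, suppose that there is an algorithm with running time
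$O(n^{2m-\varepsilon})$, where $2m=2s-12$. We may assume $\varepsilon\le1$.
Choose $r$ so large that
\[
\Bigl(1-\frac{\varepsilon}{2m}\Bigr)\frac{r}{r-2}=1-2\eta
\quad\text{for some }\eta>0.
\]
Take a $q$-CNF with $\nu$ variables and $M=O(\nu^q)$ distinct clauses. Pad it
with unused variables, and split the variables into $2m$ groups of size
$\lceil\nu/2m\rceil$. Let $Q=2^{\lceil\nu/2m\rceil}$, and identify $\Gamma$ with
the assignments to a group. Let $F_{j,l}$ contain the assignments to group $l$
that satisfy clause $j$. The covering problem is solvable iff the formula is
satisfiable. We can therefore decide satisfiability in
$\nu^{O(1)}2^{(1-2\eta)\nu}=O(2^{(1-\eta)\nu})$ time. Since $\eta$ does not
depend on $q$, this contradicts SETH.

For the second claim, we use Dominating Set, which is W[2]-hard in the size of
the solution~\cite{df}. By adding isolated vertices we can make the size bound
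equal to $2m$ with $m\ge3$. Identify $\Gamma$ with the vertex set, and let
$F_{j,l}$ be the closed neighborhood of the $j$th vertex. With $r=3$ the
reduction is polynomial, and $s=m+6$. \qed
\end{proof}

For $s\ge15$ we have $s+2<2s-12$. So, unless SETH fails, no algorithm attains
the bound stated in Theorem~4 of~\cite{nsw}. By Theorem~\ref{thm:upper}, for
fixed $s$ that bound does hold if each gap is either exact or has no maximum.

\section{The $h$-Voice Global \SP\ Constraint (\SPH)}

The musical application in~\cite{nsw} uses voices that repeat periodically.

\begin{definition}
For $pk\le n$, $\SPO(S,p,k,X)$ holds iff each $d\in S$ occurs exactly at the
positions $x,x+p,\ldots,x+(k-1)p$ for some $x\in[p]$. \SPH\ is the conjunction
of constraints $\SPO(S_l,p_l,k,X)$ for $l\in[h]$, where the sets $S_l$ are
pairwise disjoint.
\end{definition}

One voice is tractable, and two voices are NP-hard when $k$ is
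unbounded~\cite[Theorems~5 and~6]{nsw}. In fact $k=2$ suffices.

\begin{theorem}\label{thm:voices}
Fix $h$ and $k$. If $h=1$ or $k=1$, then \DC\ can be enforced on \SPH\ in
polynomial time. Otherwise, deciding whether a support exists is NP-complete,
even if each period equals $p$ or $2p$ for a single number $p$.
\end{theorem}

\begin{proof}
The case $h=1$ is Theorem~5 of~\cite{nsw}. If $k=1$, delete $S_l$ from the
domains after position $p_l$. What remains is a global cardinality constraint.

Let $h=2$ and $k\ge2$. Number the items of a sparse formula by $1,\ldots,p$. Let
$S_1$ be the set of clauses and $S_2$ the set of conflicts. Put $p_1=p$,
$p_2=2p$ and $n=2kp$. For each item $x$, the domain at every position congruent
to $x$ modulo $p$ consists of $0$, the clause of $x$, and the conflicts
containing $x$.

In a support each clause starts at one of its items $x$, which we select. As
$k\ge2$, the clause occupies both $x$ and $x+p$. Each conflict starts at $x'$ or
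$x'+p$ for one of its members $x'$, and this member cannot be selected. So we
have a selection.

Conversely, given a selection, start each clause at its selected item. Let each
conflict choose an unselected member. An item $x$ is chosen at most twice, so
the conflicts choosing it can start at different positions among $x$ and $x+p$.
The repetitions are pairwise disjoint, and the other variables take $0$.

For $h>2$, increase $p$ by $h-2$. Give each further voice period $p$, one new
value $d$, and one new residue class whose positions have domain $\{d,0\}$. \qed
\end{proof}

\section{Conclusions}

We have classified \SP\ and \SPF\ for every fixed repetition scheme, and \SPH\
for every fixed number of voices and repetitions. A single nontrivial distance
bound makes \SP\ and \SPF\ NP-hard, even on domains of size two. When the scheme
is part of the input and $s\ge9$ is fixed, the optimal exponent of $n$ under
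SETH is $2s$ up to an additive constant. This holds even for constant sequences
$A$ and $B$. The exact exponent, between $2s-12$ and $2s+1$, remains open. So
does the exponent when only one of the two distance conditions is present.

\end{document}
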